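\documentclass[aps,pra,10pt,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{shapes,arrows}
\tikzset{>=stealth',
c/.style={draw,regular polygon,regular polygon sides=3,minimum height=2.8em,inner sep=0},
q/.style={draw,circle,minimum height=2.2em,inner sep=0}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Which input-output causal structures have non-classical correlations without randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a Bell inequality is violated, the outcomes cannot all be predicted, even by an adversary who holds a quantum system and learns the settings. It has been hoped that classical-quantum gaps in other causal structures carry the same guarantee. We decide this question for causal structures with free inputs, a common source, and latent nodes that process quantum systems according to the inputs. The answer depends on the bipartite graph recording which inputs can influence which outputs. If this graph has no induced cycle of length six or more, every non-classical quantum distribution certifies randomness, whatever the dimension. If it has such a cycle, there is a non-classical distribution all of whose outputs can be predicted with certainty by an adversary who is entangled with the source and is told the inputs. Against this adversary, a violation of local causality therefore always certifies randomness in Minkowski spacetime with one space dimension, but need not do so with two. We also give a distribution, obtained from one GHZ state, that certifies randomness in a causal structure with a single latent node and none in a classically equivalent one.
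\end{abstract}
\maketitle

\section{Introduction}
A causal structure specifies which parts of an experiment may influence which others. The correlations it allows depend on whether its unobserved systems are classical or quantum, and when the two sets differ the causal structure is said to have a classical-quantum gap. Bell~\cite{bell} found the first gap, Fritz~\cite{fritz} found others, and Henson, Lal and Pusey~\cite{HLP} began a systematic search. Khanna, Pusey and Colbeck~\cite{KPC} recently settled the last open case with at most six nodes.

One of the main reasons for this search is that Bell's gap is useful: it certifies that outcomes are unpredictable~\cite{colbeck,pironio}. The hope that other gaps have similar applications is expressed in~\cite{KAPW,spurious}. Here we ask whether non-classicality is enough for this. The question can be phrased using the method of~\cite{fritz,KPC}, in which one node is required to hold a copy of part of an outcome. Can a gap survive when an additional node, belonging to an adversary, holds a copy of \emph{every} outcome?

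In Bell's causal structure it cannot, if the adversary is quantum. There are non-classical correlations that a post-quantum adversary can predict~\cite{acin}, and others that a quantum adversary can predict for any one choice of settings fixed in advance~\cite{dice}. However, no quantum adversary can predict non-classical correlations for all settings~\cite{nobound}. For networks, Ciudad Ala\~n\'on \emph{et al.}~\cite{CCWW} developed methods to show the presence or absence of randomness in individual outcomes, against post-quantum adversaries. They left open the case in which latent nodes have parents. Such nodes can be eliminated classically, but matter in quantum theory~\cite{CW}. They cannot be excluded when the causal structure is enforced by relativity, because a device placed where a setting is chosen can use that setting to redirect a quantum system.

We answer the question for every pattern of influence between freely chosen inputs and outputs, allowing a common source and latent nodes with parents. Non-classicality always implies randomness if and only if the bipartite graph of this pattern has no induced cycle of length at least six (Theorem~\ref{thm:main}). The smallest pattern for which the implication fails gives the causal structure of Figure~\ref{fig}. We do not treat the classification with several independent sources. In Section~\ref{sec:other} we apply the result to experiments in spacetime, and show that security can be lost completely by assuming that latent nodes are parentless or that the adversary's side information is classical.

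Several ingredients have precedents. Classical models for such patterns are studied in~\cite{barrett,CCA}, and acyclicity conditions for the existence of joint distributions go back to Vorob'ev~\cite{vorobev}. The passage from perfect agreement to a trace comes from the theory of synchronous correlations~\cite{paulsen}. Our examples combine the Mermin--Peres square~\cite{mermin,peres} with a way of routing one share per pair of recipients that Hayden and May used for summoning~\cite{HM}.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.95]
\node[q](L) at (0,0){$\Lambda$};
\node[q](R1) at (90:1.7){$R_1$};
\node[q](R2) at (210:1.7){$R_2$};
\node[q](R3) at (330:1.7){$R_3$};
\node[c](X1) at (90:3){$X_1$};
\node[c](X2) at (210:3.2){$X_2$};
\node[c](X3) at (330:3.2){$X_3$};
\node[c](A1) at (270:1.8){$A_1$};
\node[c](A2) at (30:1.8){$A_2$};
\node[c](A3) at (150:1.8){$A_3$};
\foreach \i in {1,2,3}{
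\draw[->](L)--(R\i);\draw[->](L)--(A\i);\draw[->](X\i)--(R\i);}
\foreach \i/\j in {1/2,1/3,2/1,2/3,3/1,3/2}{\draw[->](R\i)--(A\j);}
\end{tikzpicture}
\caption{The causal structure $H_1$. Each output can be influenced by two of the three inputs.}
\label{fig}
\end{figure}

\section{Correlations and randomness within a causal structure}
A causal structure is a directed acyclic graph with observed nodes (triangles) and latent nodes (circles). We divide the observed nodes into \emph{inputs} $X_i$, $i\in I$, and \emph{outputs} $A_v$, $v\in V$, all with finitely many values. The inputs are parentless, independent and uniformly distributed, so an experiment is described by the conditional distribution $P(a|x)$.

\begin{definition}[Pattern]
A \emph{pattern} $\Gamma$ is a bipartite graph between $I$ and $V$. We write $N(v)$ for the set of inputs adjacent to $v$, say that $v$ \emph{sees} these inputs, and call their values $x_{N(v)}$ its \emph{view}. A causal structure \emph{fits} $\Gamma$ if, for each $v$, every input that is an ancestor of $A_v$ belongs to $N(v)$.
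\end{definition}

\begin{definition}[Local causality]
The set $\cL_\Gamma$ of \emph{locally causal} distributions is the convex hull of the deterministic distributions in which each $a_v$ is a function of $x_{N(v)}$.
\end{definition}

\begin{definition}[The causal structure $G_\Gamma$]
The latent nodes of $G_\Gamma$ are a source $\Lambda$ and a \emph{relay} $R_i$ for each input. Its edges are $X_i\to R_i$, $\Lambda\to R_i$ and $\Lambda\to A_v$ for all $i$ and $v$, together with $R_i\to A_v$ for $i\in N(v)$.
\end{definition}

In a classical model of any causal structure that fits $\Gamma$, fixing all the randomness other than the inputs makes each output a function of its view. The distribution thus lies in $\cL_\Gamma$. Conversely, in $G_\Gamma$ the source can choose such functions and the relays can forward the inputs. Hence $\cL_\Gamma$ is exactly the set of distributions classically compatible with $G_\Gamma$.

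A quantum model is defined as in~\cite{HLP}. Every edge leaving a latent node carries a Hilbert space, of arbitrary finite dimension. Parentless latent nodes prepare states, the other latent nodes apply channels, and outputs apply POVMs to their incoming systems. Channels and POVMs may depend on the values of observed parents. A distribution is \emph{quantum compatible} with the causal structure if it has such a model.

\begin{definition}[Certifying randomness]
In a model with an adversary, Eve holds a system $\cH_E$ that extends the state prepared by the parentless latent nodes. She is told $x$, receives nothing else, and measures $\cH_E$ to guess the whole tuple $a$. Her probability of success, averaged over $x$, is $\pg$. A quantum compatible distribution $P$ \emph{certifies randomness} in $G$ if the supremum of $\pg$ over all models of $P$ in $G$ is less than $1$.
\end{definition}

No distribution in $\cL_\Gamma$ certifies randomness in $G_\Gamma$, since Eve can keep a copy of the functions chosen by the source. The converse will depend on the following notion.

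\begin{definition}[Crown]
A \emph{crown} in $\Gamma$ is an induced cycle of length at least six.
\end{definition}

A crown thus consists of $k\geq3$ inputs and $k$ outputs placed alternately around a circle, with each of these outputs seeing its two neighbours and no other input on the circle. Graphs without crowns are called chordal bipartite, or totally balanced when regarded as hypergraphs. We use the following result~\cite{BK,AF}.

\begin{theorem}\label{thm:nest}
If $\Gamma$ has no crown and $I\neq\emptyset$, there is an input $i$ such that the sets $N(v)$ containing $i$ are totally ordered by inclusion.
\end{theorem}

\section{Results}
Crowns turn out to be the only obstruction to certifying randomness.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a pattern.
\begin{enumerate}
\item[(a)] Suppose $\Gamma$ has no crown. For each $P\notin\cL_\Gamma$ there is an $\epsilon>0$ such that $\pg\leq1-\epsilon$ in every quantum model, in any causal structure that fits $\Gamma$, whose distribution is within $\epsilon$ of $P$. In particular, a distribution quantum compatible with $G_\Gamma$ certifies randomness if and only if it is non-classical.
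\item[(b)] Suppose $\Gamma$ has a crown. For suitable alphabets, there is a quantum model in $G_\Gamma$ with $\pg=1$ whose distribution is not in $\cL_\Gamma$.
\end{enumerate}
\end{theorem}

Bell experiments with any number of parties have no crown, so (a) includes the absence of fully predictable non-classical correlations in that case~\cite{nobound}.

For (a), the starting point is that a measurement Eve can predict can be moved to her side of the state. Expectation values then become invariant under cyclic permutations of the measurement operators, which suggests the following definition.

\begin{definition}[Tracial model]
A \emph{tracial model} of $P$ for $\Gamma$ consists of a von Neumann algebra with a faithful normal tracial state $\tau$, and POVMs $\{M^{v,x}_{a}\}_{a}$ in this algebra. Each POVM depends on $x$ only through $x_{N(v)}$, all POVM elements with the same $x$ commute, and
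\begin{equation}
P(a|x)=\tau\Big(\prod_{v}M^{v,x}_{a_v}\Big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:trace}
Consider a sequence of quantum models, in causal structures that fit $\Gamma$, whose distributions converge to $P$. Suppose that for each $v$ and $x$ Eve has a measurement that guesses $A_v$ on input $x$ with probability tending to $1$. Then $P$ has a tracial model for $\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:local}
If $\Gamma$ has no crown and $P$ has a tracial model for $\Gamma$, then $P\in\cL_\Gamma$.
\end{lemma}

For (b) we arrange that the outputs reproduce a Kochen--Specker experiment carried out on Eve's system. A \emph{Pauli scheme} for $\Gamma$ is a finite set of labels $p$, each with an output $v(p)$, a view of that output, and a Hermitian unitary $O_p$ on a finite-dimensional space $\cH_E$. A label is \emph{active} at $x$ if its view agrees with $x$. We require that any two of the $O_p$ commute or anticommute, and that they commute if their labels are both active at some $x$.

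\begin{lemma}\label{lem:route}
For every Pauli scheme there is a quantum model in $G_\Gamma$ in which each output lists a sign for each of its active labels, and Eve obtains the same signs with certainty by measuring the active $O_p$.
\end{lemma}

\begin{lemma}\label{lem:crown}
If $\Gamma$ has a crown, there is a Pauli scheme for which the distribution in Lemma~\ref{lem:route} is not in $\cL_\Gamma$.
\end{lemma}

If (a) failed for some $P$, there would be models with distributions tending to $P$ and $\pg\to1$. As there are finitely many $x$, Lemma~\ref{lem:trace} would apply, and Lemma~\ref{lem:local} would give $P\in\cL_\Gamma$. Part (b) follows from Lemmas~\ref{lem:route} and~\ref{lem:crown}. It remains to prove the four lemmas. The facts about operator algebras that we use can be found in~\cite{takesaki}.

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We first put each model in a standard form. Give a register to every edge that does not leave an input, storing classical values in a fixed basis, and give each output a further register recording its value. Dilate each channel and measurement to a unitary acting on the registers of the edges at that node, a private ancilla and, for an output, its record. This unitary depends on $x$ only through the inputs that are parents of the node. Let $\ket\psi\in\cH\ot\cH_E$ be the initial state of everything, purified if necessary by enlarging $\cH$.

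Let $U_x$ be the product of the unitaries in a topological order. Unitaries of non-adjacent nodes commute, so the choice of order is irrelevant. Define $\Pi^{v,x}_a=U_x^\dagger Q^v_aU_x$, where $Q^v_a$ projects the record of $v$ onto the value $a$. For fixed $x$ these projectors commute, and measuring them on $\ket\psi$ reproduces the outputs and their correlations with Eve. If we choose an order beginning with $A_v$ and its ancestors, all later unitaries cancel in $\Pi^{v,x}_a$. This operator therefore depends only on $x_{N(v)}$.

Fix $v$ and $x$, abbreviate $\Pi^{v,x}_a$ to $\Pi_a$, and write $\langle\cdot\rangle$ for expectations in $\ket\psi$. If Eve's POVM $\{F_a\}$ guesses $A_v$ with probability $1-\delta$, then $F_a^2\leq F_a$ gives
\begin{equation*}
\sum_a\|(\Pi_a-F_a)\ket\psi\|^2\leq2-2\sum_a\langle\Pi_aF_a\rangle=2\delta.
\end{equation*}
Every operator $W$ on $\cH$ commutes with $F_a$, so
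\begin{equation}\label{eq:cyclic}
|\langle W\Pi_a\rangle-\langle\Pi_aW\rangle|\leq2\sqrt{2\delta}\,\|W\|.
\end{equation}

Now consider the universal unital $C^*$-algebra generated by one projective measurement for each output and view, subject to measurements commuting when their views agree with a common $x$. Each model defines a state on this algebra. Let $\tau$ be a weak-$*$ limit point of these states. It reproduces $P$, and by~\eqref{eq:cyclic} it satisfies $\tau(wg)=\tau(gw)$ for every element $w$ and generator $g$. Moving generators one at a time shows that $\tau$ is a trace. A tracial state extends to a faithful normal tracial state on the von Neumann algebra generated by its GNS representation, which gives the required model.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use induction on the number of inputs, for all output alphabets at once. With no inputs every distribution is locally causal. Otherwise take $i$ as in Theorem~\ref{thm:nest}, and list the outputs that see it so that
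\begin{equation*}
N(v_1)\subseteq N(v_2)\subseteq\dots\subseteq N(v_r).
\end{equation*}
If $r=0$ we simply delete $i$, so assume $r\geq1$. Let $V_0$ contain the remaining outputs. Write $x=(s,y)$, where $s$ is the value of $X_i$, and write $a_j$ for the value of output $v_j$. We will construct a tracial model without the input $i$, in which $v_j$ outputs a rule for responding to $s$.

Fix $y$. Let $\cN_j$ be the unital von Neumann algebra generated by all $M^{w,y'}_b$ with $w\in V_0$ and $y'$ agreeing with $y$ on $N(v_j)\setminus\{i\}$. Then
\begin{equation*}
\cN_1\supseteq\cN_2\supseteq\dots\supseteq\cN_r,
\end{equation*}
and $\cN_r$ contains every $M^{w,y}_b$ with $w\in V_0$. Let $\cE_j$ be the trace-preserving conditional expectation onto $\cN_j$. It is positive and unital, satisfies $\cE_j(nmn')=n\cE_j(m)n'$ for $n,n'\in\cN_j$, and obeys $\cE_j\cE_{j-1}=\cE_j$.

Define the positive operators
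\begin{equation*}
T_j=M^{v_1,(s,y)}_{a_1}\cdots M^{v_j,(s,y)}_{a_j},\qquad T_0=1.
\end{equation*}
If $y'$ agrees with $y$ on $N(v_j)\setminus\{i\}$, replacing $y$ by $y'$ leaves $T_j$ unchanged, because the views are nested. The commutation relations at the input $(s,y')$ therefore show that $T_j$ commutes with each generator of $\cN_j$. For $n\in\cN_j$ we obtain
\begin{equation*}
n\cE_j(T_j)=\cE_j(nT_j)=\cE_j(T_jn)=\cE_j(T_j)n,
\end{equation*}
so $\cE_j(T_j)$ lies in the centre of $\cN_j$.

This centre is an algebra of bounded measurable functions, and $\sum_{a_j}\cE_j(T_j)=\cE_j(T_{j-1})$. Dividing pointwise, and using the uniform distribution where the denominator vanishes, gives positive central elements $K_j=K_j(a_j|s,a_{<j})$ with
\begin{equation}\label{eq:K}
\sum_{a_j}K_j=1,\qquad \cE_j(T_{j-1})K_j=\cE_j(T_j).
\end{equation}
They depend on $y$ only through the inputs in $N(v_j)\setminus\{i\}$.

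In the new model the outputs in $V_0$ keep their POVMs. The output $v_j$ returns a function $f_j:(s,a_{<j})\mapsto a_j$, with POVM element
\begin{equation*}
\prod_{s,\,a_{<j}}K_j\big(f_j(s,a_{<j})\,\big|\,s,a_{<j}\big).
\end{equation*}
For fixed $y$ all the elements commute, since those of $v_j$ are central in $\cN_j$, which contains those of $v_l$ for $l\geq j$ and those of $V_0$. This is hence a tracial model for $\Gamma$ with $i$ deleted. That pattern has no crown, so by induction the new distribution is locally causal.

Take a locally causal model for it and set $a_j=f_j(s,a_{<j})$ recursively. Because the views are nested, $v_j$ can compute $f_1,\dots,f_j$, and hence $a_j$, from its view and the shared randomness. The resulting distribution is in $\cL_\Gamma$. Its probabilities are $\tau(K_1\cdots K_rM)$, where $M=\prod_{w\in V_0}M^{w,y}_{a_w}\in\cN_r$.

To identify this with $P$ we show that $\cE_j(K_1\cdots K_j)=\cE_j(T_j)$. For $j=1$ this is~\eqref{eq:K}. If it holds for $j-1$, then
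\begin{align*}
\cE_j(K_1\cdots K_j)&=\cE_j\big(\cE_{j-1}(K_1\cdots K_{j-1})\big)K_j\\
&=\cE_j(T_{j-1})K_j=\cE_j(T_j).
\end{align*}
Since $M\in\cN_r$, the case $j=r$ gives $\tau(K_1\cdots K_rM)=\tau(T_rM)=P(a|x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
Order the labels, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Introduce a qubit $q_p$ for each label, and a qubit $q_{pp'}$ for each pair $p<p'$ whose operators anticommute. Let $\tilde O_p$ act as $\sigma_3$ on $q_p$, as $\sigma_1$ on each $q_{pp'}$ with $p<p'$, and as $\sigma_3$ on each $q_{p'p}$ with $p'<p$. Then $\tilde O_p$ and $\tilde O_{p'}$ anticommute if $O_p$ and $O_{p'}$ do, and otherwise act on disjoint qubits.

The Hermitian unitaries $S_p=\tilde O_p\ot O_p$ therefore commute. Every non-empty product of distinct $S_p$ is traceless, owing to the qubits $q_p$, so the projector $\prod_p(1+S_p)/2$ is non-zero. Let the source and Eve share a state in its range.

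The source sends $q_p$ directly to $v(p)$, and does the same with $q_{pp'}$ when $v(p)=v(p')$. Consider a qubit $q_{pp'}$ with $v(p)\neq v(p')$. Its two labels are never active together, so their views assign different values to some input $i$ seen by both outputs. The source sends this qubit to $R_i$. The relay forwards it to $v(p)$ if $X_i$ agrees with the view of $p$, and to $v(p')$ otherwise.

Whenever $p$ is active, $v(p)$ thus receives all the qubits on which $\tilde O_p$ acts. It measures $\tilde O_p$ and reports the result. Distinct active labels use disjoint qubits, so these measurements are compatible. Eve can measure the active $O_p$ jointly, and since $S_p=1$ on the state her results equal those reported.
\end{proof}

\begin{table}[t]
\begin{tabular}{c|c|c}
$\sigma_1\ot1$&$1\ot\sigma_1$&$\sigma_1\ot\sigma_1$\\\hline
$1\ot\sigma_3$&$\sigma_3\ot1$&$\sigma_3\ot\sigma_3$\\\hline
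$\sigma_1\ot\sigma_3$&$\sigma_3\ot\sigma_1$&$\sigma_2\ot\sigma_2$
\end{tabular}
\caption{The operators $W_c$ of the Mermin--Peres square.}
\label{tab}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:crown}]
Let $W_c$ be the operator in cell $c$ of Table~\ref{tab}, and call the rows and columns \emph{lines}. The operators on a line commute. Their product, the \emph{sign} of the line, is $-1$ for the last column and $+1$ otherwise. No assignment of numbers $\pm1$ to the cells has these products.

Name the inputs of the crown $Y,Y',Z_0,\dots,Z_m$, where $m\geq0$, and its outputs $A,B,C,D_1,\dots,D_m$, so that
\begin{align*}
A&\text{ sees }Y,Y',& B&\text{ sees }Y',Z_0,\\
D_j&\text{ sees }Z_{j-1},Z_j,& C&\text{ sees }Z_m,Y.
\end{align*}
Each of these inputs takes the six lines as its values. All other inputs and outputs are constant.

Eve has two-qubit registers indexed by $0$ and by the pairs $(j,t)$ with $1\leq j\leq m$ and $t\in\{1,2,3\}$. For a set $u$ of registers, let $W_c^u$ act as $W_c$ on each register in $u$. Writing $+$ for symmetric difference, we have $W_c^uW_c^{u'}=W_c^{u+u'}$. The operators $W_c^u$ and $W_{c'}^{u'}$ commute or anticommute, and they commute if $c$ and $c'$ lie on a common line or $|u\cap u'|$ is even. Put $o=\{0\}$, $w_0=\emptyset$ and
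\begin{equation*}
d_j=\{(j,1),(j,2)\},\qquad w_j=\{(j,2),(j,3)\},
\end{equation*}
and assign sets to the outputs as follows:
\begin{align*}
A&:\ o,& B&:\ o+d_1+\dots+d_m,\\
C&:\ o+w_m,& D_j&:\ d_j\ \text{ and }\ w_{j-1}+w_j.
\end{align*}
For each view, an output has one label for each of its sets $u$ and each cell $c$ lying on both lines it sees. The operator of this label is $W_c^u$. (For $m=0$, each output just reports the cells common to its two lines.)

This is a Pauli scheme. If two simultaneously active labels belong to outputs that share an input on the crown, or to the same output, their cells lie on a common line. If the outputs share no such input, their sets have even intersection. Indeed, for $m\geq1$ the set of $B$ meets that of $C$ in $\{0,(m,2)\}$, and for $j\geq2$ it meets each set of $D_j$ in two elements. In all the other cases the sets are disjoint.

Suppose that every input on the crown is a line through $c$. Let $\alpha_c$ be the sign that $A$ reports for $c$. Let $\beta_c$ be the sign that $B$ reports for $c$, multiplied by those that the $D_j$ report for $c$ and $d_j$. Let $\gamma_c$ be the sign that $C$ reports for $c$, multiplied by those that the $D_j$ report for $c$ and $w_{j-1}+w_j$. In each case the corresponding operators on Eve's side multiply to $W_c^o$. Hence the following hold with certainty:
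\begin{enumerate}
\item If all inputs on the crown contain $c$, then $\alpha_c=\beta_c=\gamma_c$.
\item If they all equal $\ell$, then $\prod_{c\in\ell}\alpha_c$ is the sign of $\ell$.
\end{enumerate}
If the distribution were in $\cL_\Gamma$, some deterministic locally causal strategy would satisfy both conditions for all inputs. Restrict the inputs to lines through $c$. As the cycle is induced, $\alpha_c$ does not depend on any $Z_j$, $\beta_c$ does not depend on $Y$, and $\gamma_c$ does not depend on $Y'$. Their common value is therefore a constant. By the second condition these nine constants have the prescribed product along every line, which is impossible.
\end{proof}

\section{Other settings}\label{sec:other}
Suppose first that the inputs and outputs are located at finitely many points of Minkowski spacetime, and let each output see the inputs in its causal past. Any causal structure whose edges respect the light cones fits this pattern $\Gamma$. Moreover, $G_\Gamma$ can be realised by placing each relay at its input and the source in the common past. The set $\cL_\Gamma$ expresses Bell's local causality for this arrangement.

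\begin{corollary}
With one space dimension, every quantum distribution that violates local causality certifies randomness, wherever the inputs and outputs are located. With two or more, there are locations for three inputs and three outputs at which local causality can be violated with $\pg=1$.
\end{corollary}

\begin{proof}
In one space dimension, light-cone coordinates turn the causal order into the componentwise order on $\mathbb{R}^2$. Suppose there is a crown with $k$ inputs. None of them is in the causal past of another, since every output seeing the later one would also see the earlier one. They can thus be listed with the first coordinate increasing and the second decreasing. An output that sees two of them sees all those in between, so each output of the crown sees a consecutive pair. There are only $k-1$ such pairs, whereas the crown needs $k$. Theorem~\ref{thm:main}(a) therefore applies.

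In two space dimensions, with the speed of light equal to $1$, put the inputs at the corners of an equilateral triangle of side $2$ at time $0$. Put the outputs at the midpoints of its sides at a time strictly between $1$ and $\sqrt3$. The pattern is a crown, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

For this triangular arrangement $G_\Gamma$ is the causal structure $H_1$ of Figure~\ref{fig}. Let $H_0$ be obtained from it by deleting the relays and adding the edges $X_i\to A_j$ for $i\neq j$. The two have the same classical distributions, and the only latent node of $H_0$ is parentless. The next result shows that an analysis based on $H_0$ can be unsafe even when the intended devices use no relays.

\begin{theorem}\label{thm:ghz}
There is a distribution $P$ with binary outputs that can be generated in $H_0$ from one three-qubit GHZ state and shared randomness, that certifies randomness in $H_0$, and that has a model in $H_1$ with $\pg=1$.
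\end{theorem}

\begin{proof}
Each input takes $16$ values: the six lines, the nine cells and a symbol $*$. Colour the cells $1,2,3$ so that every line contains all three colours. For a cell $c$ of colour $1$, in row $\ell$ and column $\ell'$, consider the path of input triples
\begin{equation*}
\ell\ell\ell,\quad c\ell\ell,\quad c\ell'\ell,\quad c\ell'\ell',\quad \ell'\ell'\ell'.
\end{equation*}
For exactly one cell of colour $1$, use instead
\begin{equation*}
\ell\ell\ell,\quad c\ell\ell,\quad cc\ell,\quad cc\ell',\quad c\ell'\ell',\quad \ell'\ell'\ell'.
\end{equation*}
For a cell of colour $i\neq1$, use the first path with the coordinates shifted cyclically so that $c$ appears in position $i$.

Each step changes one input $X_i$, and so preserves the view of $A_i$. We \emph{mark} this view with $c$. Different steps mark different views. A marked view either consists of two copies of a line through its cell, or contains its cell together with that cell or a line through it. Two views marked with the same cell occur in one triple only if they are consecutive on its path, and the third view of that triple is then unmarked.

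Assign $W_c$ to the views marked $c$, and the identity to unmarked views. Two views that occur together share a symbol, so their operators commute. We thus have a Pauli scheme with one label per view. Let $\mathcal T$ be the set of triples whose three operators multiply to $\pm1$. If the three views of a triple carry distinct marks, it contains no cell and must be of the form $\ell\ell\ell$. It follows that $\mathcal T$ consists of the triples on the paths and those with no marked view. The product is the sign of $\ell$ at $\ell\ell\ell$, and is $+1$ elsewhere in $\mathcal T$. For $x\in\mathcal T$ let $P(\cdot|x)$ be uniform on the four triples of signs with this product. For other $x$ let it be uniform on all eight.

Any model that gives the correct products on $\mathcal T$ can be converted into a model of $P$ using shared randomness, which Eve may know. Choose independent uniform signs $r_i(s)$ for each input $i$ and symbol $s$, and a uniformly random two-qubit Pauli operator $Q$. Multiply the output $A_i$ by $\prod_{j\neq i}r_j(x_j)$, and by a further $-1$ if the operator of its view anticommutes with $Q$. The first step removes all one- and two-party correlators without changing the product of the outputs. The second preserves this product on $\mathcal T$ and randomises it elsewhere. Lemma~\ref{lem:route} hence gives a model of $P$ in $H_1$ with $\pg=1$.

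For the model in $H_0$ we use a GHZ strategy of the kind studied in~\cite{watts}. Measuring $\cos\theta_i\,\sigma_1+\sin\theta_i\,\sigma_2$ on the qubits of $(\ket{000}+\ket{111})/\sqrt2$ gives a product with mean $\cos(\theta_1+\theta_2+\theta_3)$. Give unmarked views the angle $0$. The marked views are the edges of the graph formed by the nine paths, and we need their angles to sum to a prescribed value, $0$ or $\pi$, at each vertex. This graph is a subdivision of $K_{3,3}$. It is connected and has a cycle of odd length $5+4+4+4$, so the only real function on its vertices that sums to zero across every edge is zero. Its vertex-edge incidence matrix therefore has full row rank, and suitable angles exist.

Next we show that $P$ is non-classical. Suppose a deterministic strategy gives the correct products on $\mathcal T$. Multiplying by signs $r_i(s)$ as above preserves this property. Choose the $r_i(*)$ to make all three outputs $+1$ at $***$. At a triple with $s\neq*$ in position $i$ and $*$ elsewhere, the two outputs that see $s$ are now equal, and we choose $r_i(s)$ to make them $+1$. All views containing $*$ then have value $+1$. So does every other unmarked view, as we see by completing it to a triple with $*$. The values of the marked views are consequently constant along each path. They assign numbers $\pm1$ to the cells with the prescribed line products, a contradiction.

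Finally, a model in $H_0$ defines an ordinary three-party Bell model, in which each party receives a pair of symbols as a private input. If $P$ had models in $H_0$ with $\pg\to1$, Eve could guess each party's outcome for each such pair with probability tending to $1$. By Lemmas~\ref{lem:trace} and~\ref{lem:local}, a subsequence of these Bell distributions would converge to a local one. Restricting to consistent pairs would make $P$ classical.
\end{proof}

Eve's entanglement is essential in these examples. Say that she has \emph{classical side information} if she holds only a variable $e$, independent of the inputs, such that $P=\sum_ep(e)P_e$ with each $P_e$ quantum compatible with $G_\Gamma$.

\begin{corollary}
Suppose $\Gamma$ has a crown and let $\eta>0$. There is a quantum model in $G_\Gamma$ with $\pg=1$ whose distribution has total variation distance at least $1-\eta$ from $\cL_\Gamma$ (averaged over inputs), and cannot be guessed with probability above $\eta$ from the inputs and classical side information.
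\end{corollary}

\begin{proof}
Regard the two conditions in the proof of Lemma~\ref{lem:crown} as a game for the $k$ outputs of the crown. Running $n$ copies of the model in parallel wins all $n$ games with certainty and has $\pg=1$. Let $\omega_n$ be the largest probability with which a locally causal strategy wins all $n$. The distance from $\cL_\Gamma$ is at least $1-\omega_n$.

Verbitsky's argument~\cite{verbitsky} shows that $\omega_n\to0$. The set of input strings on which a deterministic strategy wins contains no combinatorial line, since such a line would give a perfect strategy for one game. By the density Hales--Jewett theorem~\cite{FK}, the largest density of a set of length-$n$ strings with no combinatorial line tends to zero.

Let $g=g(e,x)$ be Eve's guess from classical side information, and let $p$ be its success probability. Consider the locally causal strategy in which the outputs share $e$ and sample independently from their marginals under $P_e$, which depend only on their views. It returns $g$ with probability at least $P_e(g|x)^k$, and $g$ wins whenever $P_e(g|x)>0$. Averaging and using convexity gives $\omega_n\geq p^k$. Both claims follow for large $n$.
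\end{proof}

\section{Conclusion}
For causal structures with free inputs, a common source and relays, non-classicality guarantees randomness against a quantum adversary who learns the inputs exactly when the pattern of influence has no crown. When there is a crown, the causal structure can enforce the non-contextuality assumption of a Kochen--Specker argument on outcomes that the adversary knows perfectly. Exhibiting a classical-quantum gap and certifying randomness are thus different tasks, and the difference already appears for three inputs and three outputs in a plane.

The bound in Theorem~\ref{thm:main}(a) concerns a single run and is obtained by compactness, so it does not supply an explicit rate. It would be useful to find one. It also remains to find the corresponding criterion when relays are combined with several independent sources, or with observed nodes that limit what their descendants can learn about the inputs.

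\begin{thebibliography}{99}
\bibitem{bell} J. S. Bell, \emph{Speakable and Unspeakable in Quantum Mechanics}, 2nd ed. (Cambridge University Press, 2004).
\bibitem{fritz} T. Fritz, ``Beyond Bell's theorem: correlation scenarios,'' New J. Phys. \textbf{14}, 103001 (2012).
\bibitem{HLP} J. Henson, R. Lal and M. F. Pusey, ``Theory-independent limits on correlations from generalized Bayesian networks,'' New J. Phys. \textbf{16}, 113043 (2014).
\bibitem{KPC} S. Khanna, M. Pusey and R. Colbeck, ``Closing the problem of which causal structures of up to six total nodes have a classical-quantum gap,'' arXiv:2512.04058.
\bibitem{colbeck} R. Colbeck, \emph{Quantum and Relativistic Protocols for Secure Multi-Party Computation}, PhD thesis, arXiv:0911.3814.
\bibitem{pironio} S. Pironio \emph{et al.}, ``Random numbers certified by Bell's theorem,'' Nature \textbf{464}, 1021 (2010).
\bibitem{KAPW} S. Khanna, M. M. Ansanelli, M. F. Pusey and E. Wolfe, ``Classifying causal structures: ascertaining when classical correlations are constrained by inequalities,'' arXiv:2308.02380.
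\bibitem{spurious} S. Khanna, M. F. Pusey and R. Colbeck, ``Spurious quantum correlations,'' arXiv:2609.04157.
\bibitem{acin} A. Ac\'in, D. Cavalcanti, E. Passaro, S. Pironio and P. Skrzypczyk, ``Necessary detection efficiencies for secure quantum key distribution and bound randomness,'' Phys. Rev. A \textbf{93}, 012319 (2016).
\bibitem{dice} R. Ramanathan, Y. Liu and S. Pironio, ``When quantum nonlocality does not play dice,'' arXiv preprint (2024).
\bibitem{nobound} R. Ramanathan \emph{et al.}, ``No bound randomness in quantum nonlocality,'' arXiv preprint (2025).
\bibitem{CCWW} M. Ciudad Ala\~n\'on, D. Centeno, A. Watford and E. Wolfe, ``Certifying randomness or its lack thereof for general network scenarios,'' arXiv:2510.20993.
\bibitem{CW} D. Centeno and E. Wolfe, ``Distinguishing quantum causal scenarios with indistinguishable classical analogs: the significance of intermediate latents,'' arXiv:2412.10238.
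\bibitem{barrett} J. Barrett, C. M. Caves, B. Eastin, M. B. Elliott and S. Pironio, ``Modeling Pauli measurements on graph states with nearest-neighbor classical communication,'' Phys. Rev. A \textbf{75}, 012103 (2007).
\bibitem{CCA} R. Chaves, D. Cavalcanti and L. Aolita, ``Causal hierarchy of multipartite Bell nonlocality,'' Quantum \textbf{1}, 23 (2017).
\bibitem{vorobev} N. N. Vorob'ev, ``Consistent families of measures and their extensions,'' Theory Probab. Appl. \textbf{7}, 147 (1962).
\bibitem{paulsen} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and A. Winter, ``Estimating quantum chromatic numbers,'' J. Funct. Anal. \textbf{270}, 2188 (2016).
\bibitem{mermin} N. D. Mermin, ``Simple unified form for the major no-hidden-variables theorems,'' Phys. Rev. Lett. \textbf{65}, 3373 (1990).
\bibitem{peres} A. Peres, ``Incompatible results of quantum measurements,'' Phys. Lett. A \textbf{151}, 107 (1990).
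\bibitem{HM} P. Hayden and A. May, ``Summoning information in spacetime, or where and when can a qubit be?'' J. Phys. A \textbf{49}, 175304 (2016).
\bibitem{BK} A. E. Brouwer and A. Kolen, ``A super-balanced hypergraph has a nest point,'' Report ZW 146, Mathematisch Centrum, Amsterdam (1980).
\bibitem{AF} R. P. Anstee and M. Farber, ``Characterizations of totally balanced matrices,'' J. Algorithms \textbf{5}, 215 (1984).
\bibitem{takesaki} M. Takesaki, \emph{Theory of Operator Algebras I} (Springer, 1979).
\bibitem{watts} A. Bene Watts, A. W. Harrow, G. Kanwar and A. Natarajan, ``Algorithms, bounds, and strategies for entangled XOR games,'' in \emph{Proc. Innovations in Theoretical Computer Science} (2019).
\bibitem{verbitsky} O. Verbitsky, ``Towards the parallel repetition conjecture,'' Theor. Comput. Sci. \textbf{157}, 277 (1996).
\bibitem{FK} H. Furstenberg and Y. Katznelson, ``A density version of the Hales--Jewett theorem,'' J. Anal. Math. \textbf{57}, 64 (1991).
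\end{thebibliography}
\end{document}
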